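# Closed-Form Identification of Fourier-Neural Recurrent Networks With Hidden Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koplon and Sontag computed the weights of a recurrent network with activation $\exp(ix)$ in closed form, assuming that every neuron feeds the output directly and that the input weights are generic. We show that it suffices for the input weights to be nonzero and distinct, and for every neuron to have a path to the output. With chosen inputs and resets, $O(n3^{n/3})$ exact measurements identify $n$ neurons. This order is optimal in the worst case among closed-form procedures whose test inputs come from a countable set fixed in advance, possibly at random. One zero or repeated input weight can defeat every such procedure, even when the data determine the weights. Among networks whose neurons all eventually respond to the input, we also characterize those that are determined by their behavior from every initial state.

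Keywords: recurrent neural networks, identification, Prony's method, Ax's theorem

## 1 Introduction

The coefficients of a linear system can be computed from finitely many measurements by linear algebra. For a recurrent neural network one usually settles for less: a uniqueness theorem, followed by an iterative search for the weights.

Koplon and Sontag [9] found an exception. The activation $\exp(ix)$ turns sums into products, so the weights can be extracted by solving linear equations, finding roots of polynomials, and taking logarithms. Their method requires every neuron to be connected directly to the output. It also requires the exact dimension and some arithmetic conditions on the input weights.

This paper removes those requirements and determines the cost of doing so. Hidden neurons can be identified in closed form, but the widths of the layers between them and the output multiply the number of measurements. We prove that this growth cannot be avoided in the model of closed-form computation defined in Section 2. All data are assumed exact.

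### Comparison With Earlier Work

Albertini and Sontag [1, 2] proved observability and uniqueness theorems for recurrent nets whose input weights are nonzero and distinct up to sign. They allow hidden neurons, and our visibility condition comes from their work. Their uniqueness theorem concerns activations such as $\tanh$, whose translates and dilates are linearly independent, and it does not give a finite procedure. For deep feedforward nets, see [6, 14].

For analytic models with $r$ parameters, $2r+1$ generic experiments determine the behavior [12]. Grohs and Trödler [7] recently added stability and locally convergent iterative reconstruction for feedforward $\tanh$ nets. These results count the data needed to *determine* the weights. We know of no earlier lower bound, beyond counting parameters, on the data needed to *compute them in closed form*. The two quantities turn out to differ exponentially.

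### The Approach Here

The algorithm applies the two basic steps of [9], Hankel realization (Prony's method) and taking logarithms, one layer at a time. Random test inputs select the branches of the logarithms. This confirms the suggestion in [9] that varying the inputs should make their condition R(B) unnecessary.

The lower bounds use Ax's theorem [3]. Excluding closed forms by following a tower of exponentials and logarithms is a classical idea [5, 10, 11]. The new ingredient is a field, built by counting on the tree of test inputs, which bounds what a formula can extract from the data.

Section 2 states the results. Sections 3–5 develop the algorithm, Section 6 proves the lower bounds, and Section 7 treats uniqueness.

## 2 Main Results

Let $\sigma(x)=\exp(ix)$, and let $\vec\sigma$ apply $\sigma$ to each coordinate. An *exp-system* $\Sigma=(A,B,C)$ of dimension $n$ is given by

$$x(t+1)=\vec\sigma(Ax(t)+Bu(t)),\qquad y(t)=Cx(t),\qquad x(0)=x_0, \tag{1}$$

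where $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times1}$, $C\in\mathbb C^{1\times n}$ and $x_0\in\mathbb C^n$. We write $A_j$ for the rows of $A$, and $b_j,c_j$ for the entries of $B,C$. A *relabeling* of $\Sigma$ is $(RAR^{-1},RB,CR^{-1})$, with $R$ a permutation matrix.

A *word* is a finite sequence of real inputs, and $\varepsilon$ is the empty word. The state and output reached from $x_0$ by a word $w$ are $x(w)$ and $y(w)$. A *measurement* is one exact value $y(w)$. As in [9], the system can be reset to the unknown state $x_0$.

Define the *layers* by $S_0=\emptyset$, $S_\ell=L_1\cup\dots\cup L_\ell$, and

$$L_1=\{k:c_k\ne0\},\qquad L_{\ell+1}=\{k\notin S_\ell: A_{jk}\ne0\text{ for some }j\in L_\ell\}.$$

Let $L_1,\dots,L_d$ be the nonempty layers. Their sizes $n_1,\dots,n_d$ are the *widths*. Put $s_\ell=n_1+\dots+n_\ell$ and $P_\ell=n_1\cdots n_\ell$, with $s_0=0$ and $P_0=1$.

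The system is *visible* if every neuron belongs to a layer. Any other neurons can be deleted without changing the output. The system is *admissible* if $b_1,\dots,b_n$ are nonzero and distinct.

We first extend the observability criterion of [9].

**Lemma 2.1** *Two initial states $x_0,\hat x_0$ of a visible, admissible system give the same output for every word if and only if $Cx_0=C\hat x_0$ and $\vec\sigma(Ax_0)=\vec\sigma(A\hat x_0)$. Hence the system is observable if and only if*

$$\ker C\cap A^{-1}(\mathbb Z^n)=\{0\}. \tag{2}$$

To prove lower bounds we must say what "closed form" means. A *formula* on a finite set $W$ of words is a finite list of instructions. Each instruction produces one of the following:

- a measurement $y(w)$ with $w\in W$, or a fixed complex constant;
- a sum, product, quotient, conjugate, exponential or logarithm of numbers already produced;
- a root of a monic polynomial whose coefficients have already been produced.

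The formula *finds* $A$ for a given system if, for some choice of logarithms and roots, it produces every entry of $A$.

A *closed-form procedure* has, for each outcome of its random choices, a countable list of formulas. It makes measurements and returns the results of one formula whose words it has measured. Its rule for selecting the measurements, the formula and the branches is arbitrary.

This definition allows rank tests, searches over the integers, and adaptive choices among all rational or all computable inputs. It includes the procedure of [9]. It does not allow passage to a limit, or inputs that vary continuously with earlier outputs.

**Theorem 1** *Let $\Sigma$ be visible and admissible, let $x_0$ be arbitrary, and suppose that a bound $N\ge n$ is known. Then $n$, $A$, $B$, $C$ and $\vec\sigma(Ax_0)$ can be found, up to relabeling, by closed-form procedures using words of length at most $d+1$.*

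*(a) With no further information, a randomized procedure halts with the correct answer with probability one. Its number of measurements is at most*

$$(2N+1)(P_0+P_1+\dots+P_d)\le 10\,N\,3^{n/3}. \tag{3}$$

*(b) If a bound on the moduli of the entries of $A,B,x_0$ is also known, there is a deterministic procedure with no search over branches. It makes at most $14\,N\,3^{n/3}$ measurements.*

*If all $c_j\neq0$ and $N=n$, the two procedures make $n^2+3n+2$ and $n^2+3n$ measurements, respectively. If (2) holds, the additional measurement $y(\varepsilon)$ determines $x_0$.*

Besides admissibility, Theorem 1 of [9] assumes that $n$ is known, that all $c_j\ne0$, that the moduli $|b_j|$ are distinct, that $b_j-b_k\notin2\pi\mathbb Z$ for $j\ne k$, and that $B$ satisfies a lattice condition R(B). Its procedure uses $n^2+6n-1$ words. Like that procedure, part (a) searches through integers, and we do not bound its running time.

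The weaker hypotheses also admit real networks $x(t+1)=\sin(Ax(t)+Bu(t))$. The identity $\sin s=(\sigma(s)-\sigma(-s))/2i$ turns such a network into an exp-system of dimension $2n$ with input weights $\pm b_j$. This system is admissible when the $|b_j|$ are nonzero and distinct.

The next theorem shows that the worst-case count is sharp and that neither part of admissibility can be dropped.

**Theorem 2** *(a) Let $n_1,\dots,n_d$ be positive integers with sum $n$. There is a family of initialized exp-systems, parametrized by $\mathbb R^{3n}$, almost all visible and admissible with these widths, with the following property. For each outcome of its random choices, a closed-form procedure can find $A$ from fewer than $nP_d$ measurements only on a set of parameters of measure zero.*

*(b) There are two families of visible systems of dimension three on which a closed-form procedure, for each outcome of its random choices, finds $A$ only on a set of measure zero, however many measurements it makes. For almost all parameters, the first family has nonzero input weights with one repetition, and the second has distinct input weights of which one is zero. Almost all members of both are determined, up to relabeling and among systems of dimension at most three, by their behavior.*

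In these families $A$ and $B$ are purely imaginary. For $n\ge2$, take all widths equal to $3$, except for at most one equal to $2$ or $4$. Then $P_d\ge0.9\cdot3^{n/3}$. So for visible, admissible systems of known dimension $n\ge 2$, the worst-case number of measurements needed in closed form lies between

$$0.9\,n\,3^{n/3}\qquad\text{and}\qquad10\,n\,3^{n/3}.$$

For a fixed number $d$ of layers, its order is $n^{d+1}$.

Uniqueness needs weaker hypotheses and far fewer data. A partition of the neurons is *equitable* if any two neurons $j,k$ in one block satisfy

$$b_j=b_k,\qquad \sum_{l\in J}A_{jl}=\sum_{l\in J}A_{kl}\quad\text{for every block }J. \tag{4}$$

This is the familiar condition for synchrony in a network [13]. Call $\Sigma$ *reduced* if only the partition into singletons is equitable.

Call $\Sigma$ *responsive from time* $\tau\ge1$ if, for every initial state and every $t\ge\tau$, no coordinate of $x(w)$ is constant on the words of length $t$. This holds with $\tau=1$ when all $b_j\ne0$.

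**Theorem 3** *Let $\Sigma$ be responsive from time $\tau$, and put $T=3n+\tau$.*

*(a) Suppose that $\Sigma$ is visible and reduced, and fix any $x_0$. Every exp-system of dimension at most $n$ that gives, from some initial state, the same outputs on all words of length at most $T$ is a relabeling of $\Sigma$. For almost every single word of length $(n^2+3n+1)T$, agreement on the prefixes of that word is already enough.*

*(b) If $\Sigma$ is not visible or not reduced, then uncountably many systems of dimension $n$ have the same behavior as $\Sigma$ from $x_0=0$.*

In particular, each admissible system in Theorem 2(a) is determined by $O(n^3)$ outputs along one random input, without any reset.

## 3 Proof of Observability Lemma

We absorb the initial state into the weights. Put

$$\xi_k=\sigma(A_kx_0),\quad v_j=-A_jx_0,\quad M_{jk}=A_{jk}\xi_k,\quad m_k=c_k\xi_k,\quad \rho_k(w)=\frac{\sigma(A_kx(w))}{\xi_k}.$$

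Then $\rho_k(\varepsilon)=1$, and $x_k(wu)=\xi_k\rho_k(w)\sigma(b_ku)$ for every letter $u$. Hence

$$y(wu)=\sum_km_k\sigma(b_ku)\rho_k(w),\qquad \rho_j(wu)=\sigma\Big(v_j+\sum_kM_{jk}\sigma(b_ku)\rho_k(w)\Big). \tag{5}$$

The rows of $M$ indexed by $S_{\ell-1}$ are supported in $S_\ell$. For $r\in\mathbb C^{S_\ell}$, define $r\cdot u\in\mathbb C^{S_{\ell-1}}$ by the second expression in (5), with $r$ in place of $\rho(w)$. Define functions of words of length $\ell$ by

$$\Phi_1(r;u)=\sum_{k\in L_1}m_k\sigma(b_ku)r_k,\qquad \Phi_\ell(r;uw)=\Phi_{\ell-1}(r\cdot u;w).$$

Thus $y(ww')=\Phi_\ell(\rho(w)|_{S_\ell};w')$ whenever $w'$ has length $\ell$.

**Lemma 3.1** *Let $\Sigma$ be admissible. If $r,r'\in\mathbb C^{S_\ell}$ agree on $S_{\ell-1}$ and $\Phi_\ell(r;\cdot)=\Phi_\ell(r';\cdot)$, then $r=r'$.*

*Proof.* The functions $1,\sigma(b_1u),\dots,\sigma(b_nu)$ are linearly independent. This settles $\ell=1$.

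For $\ell>1$, the vectors $r\cdot u$ and $r'\cdot u$ agree on $S_{\ell-2}$, so they are equal by induction. For $j\in L_{\ell-1}$ this gives

$$\sum_{k\in L_\ell}M_{jk}(r_k-r'_k)\sigma(b_ku)\in2\pi\mathbb Z\qquad\text{for all }u.$$

The sum is constant by continuity, so its coefficients vanish. Each $k\in L_\ell$ has $M_{jk}\ne0$ for some $j\in L_{\ell-1}$. Hence $r_k=r_k'$. ∎

We now prove Lemma 2.1. The two equalities are sufficient, since they give the same output at time zero and the same state at time one.

Conversely, suppose that the outputs agree. Then $Cx_0=C\hat x_0$. On words of length $\ell$, the outputs from $\hat x_0$ are $\Phi_\ell(r'|_{S_\ell};\cdot)$, where $r'_k=\sigma(A_k\hat x_0)/\xi_k$. Applying Lemma 3.1 for $\ell=1,\dots,d$ gives $r'_k=1$ for all $k$. Finally, the two equalities say that $(x_0-\hat x_0)/2\pi\in\ker C\cap A^{-1}(\mathbb Z^n)$. ∎

## 4 The Basic Algorithm

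We prove Theorem 1(a). Choose $h$ uniformly from $(0,1)$. With probability one, the numbers

$$1,\ \sigma(hb_1),\ \dots,\ \sigma(hb_n) \tag{6}$$

are distinct. Independently, choose one uniform *test word* from $(0,1)^{\ell+1}$ for each $\ell=0,\dots,N$.

Put $I_k=\{0,h,\dots,(k-1)h\}$. Let $T_\ell=I_{n_\ell}\times\dots\times I_{n_1}$, a set of $P_\ell$ words.

**Remark 4.1** We use Prony's method in the following standard form. Let $a_s=\sum_k\alpha_kz_k^s$, with distinct nonzero nodes $z_k$. Suppose that $p$ nodes are known, and that at most $q$ others have nonzero coefficients. Then all these nodes and coefficients can be computed from $a_0,\dots,a_{p+2q-1}$.

Indeed, apply to the sequence the polynomial in the shift whose roots are the known nodes. This leaves $2q$ terms of a sum over exactly the unknown nodes. The rank of its $q\times q$ Hankel matrix is the number of those nodes, and a Hankel system gives the monic polynomial having them as roots. A Vandermonde system then gives all the $\alpha_k$. □

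The algorithm runs in stages $0,\dots,d$. Neurons are named by their input weights. After stage $\ell$ it knows

- the layers $L_1,\dots,L_{\ell+1}$ and their input weights;
- the numbers $m_k$;
- the row $M_j$, and $v_j$ modulo $2\pi$, for each $j\in S_\ell$.

We first describe the stages as though the correct logarithms were known.

### Finding the First Layer

In stage $0$, measure $y(u)=\sum_{k\in L_1}m_k\sigma(b_ku)$ for $u\in I_{2N}$. Remark 4.1 gives $n_1$, the $m_k$, and the nodes $\sigma(hb_k)$. Logarithms give the $b_k$.

### Reading a Layer

**Lemma 4.2** *Suppose that stage $\ell-1$ is complete, and that $\rho_k(w)$ is known for $k\in S_{\ell-1}$. Given the correct logarithms, the $P_\ell$ measurements $y(ww')$, $w'\in T_\ell$, yield $\rho_k(w)$ for all $k\in L_\ell$.*

*Proof.* For $\ell=1$, the first equation of (5), for $u\in I_{n_1}$, is a nonsingular Vandermonde system in the unknowns $m_k\rho_k(w)$.

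Let $\ell>1$ and $u\in I_{n_\ell}$. Equation (5) gives $\rho_j(wu)$ for $j\in S_{\ell-2}$ without any measurement. By induction, $P_{\ell-1}$ measurements then give $\rho_j(wu)$ for $j\in L_{\ell-1}$. Taking logarithms and removing $v_j$, we obtain

$$A_jx(wu)=\sum_{k\in S_{\ell-1}}M_{jk}\sigma(b_ku)\rho_k(w)+\sum_{k\in L_\ell}M_{jk}\sigma(b_ku)\rho_k(w). \tag{7}$$

The first sum is known. As $u$ runs through $I_{n_\ell}$, we get a nonsingular Vandermonde system for the numbers $M_{jk}\rho_k(w)$, $k\in L_\ell$. For each $k$, choose $j$ with $M_{jk}\ne0$ and divide. ∎

### Finding the Next Layer

For a single letter $u$, equation (5) reads

$$\rho_j(u)=\sigma(f_j(u)),\qquad f_j(u)=v_j+\sum_kM_{jk}\sigma(b_ku). \tag{8}$$

At the start of stage $\ell\ge1$, the functions $\rho_j(u)$ are therefore known for $j\in S_{\ell-1}$. Apply Lemma 4.2 to each one-letter word $u\in I_{2N+1-s_\ell}$. Logarithms then give $f_j$ at these points for every $j\in L_\ell$.

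Each $f_j$ has $s_\ell+1$ known nodes, counting the node $1$ of the constant term, and at most $N-s_\ell$ others. Since

$$(s_\ell+1)+2(N-s_\ell)=2N+1-s_\ell,$$

Remark 4.1 gives $v_j$ and the row $M_j$. The new nodes found in these rows are exactly those of $L_{\ell+1}$, and their logarithms give the new input weights. The algorithm stops when no new node appears.

### Choosing the Logarithms

The words measured in stage $\ell$ do not depend on the branches chosen in that stage. The stage takes finitely many logarithms, so we can enumerate all choices of branches. Discard a choice if the computation breaks down. Each remaining choice is a *candidate*.

For $\ell\ge1$, a candidate supplies exponential sums $f'_j$, $j\in L_\ell$. Put $r'_j(u)=\sigma(f'_j(u))$ on $L_\ell$ and $r'_j(u)=\rho_j(u)$ on $S_{\ell-1}$. The function $\Phi_\ell$ is known from the earlier stages, so the candidate predicts the output $\Phi_\ell(r'(u);w)$ on every word $uw$ of length $\ell+1$.

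Suppose that all these predictions are right. Lemma 3.1 gives $\sigma\circ f'_j=\sigma\circ f_j$, so $f'_j-f_j$ is a constant in $2\pi\mathbb Z$. The candidate then has the right input weights, the right rows $M_j$, and the right $v_j$ modulo $2\pi$. In stage $0$ the corresponding conclusion follows directly from the linear independence of exponentials.

Measure the test word of length $\ell+1$, and accept the first candidate that predicts its output. The error of a wrong candidate is a nonzero real-analytic function, which vanishes only on a null set. There are countably many candidates, and they do not depend on this test word. With probability one, every wrong candidate is therefore rejected. A correct candidate occurs in the enumeration, so the search halts.

### Finding A and C

After stage $d$, compute

$$\xi_k=\sigma(-v_k),\qquad A_{jk}=M_{jk}/\xi_k,\qquad c_k=m_k/\xi_k.$$

Once $h$ and the test words are fixed, all decisions select among countably many formulas. The procedure is therefore closed-form.

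Stage $0$ makes $2N+1$ measurements. Stage $\ell\geq1$ makes

$$(2N+1-s_\ell)P_\ell+1\le(2N+1)P_\ell.$$

Since $k\le3^{k/3}$ for every positive integer $k$, we have $P_\ell\le3^{s_\ell/3}$. The $s_\ell$ are distinct integers in $[0,n]$, so

$$P_0+\dots+P_d\le\frac{3^{n/3}}{1-3^{-1/3}}<3.3\cdot3^{n/3}. \tag{9}$$

This proves (3). If $d=1$ and $N=n$, the total is $2n+1+n(n+1)+1=n^2+3n+2$. The assertion about $x_0$ follows from Lemma 2.1. ∎

## 5 Procedure for Bounded Parameters

We prove Theorem 1(b). Write $\bar w$ for the word of zeros having the same length as $w$. By uniform continuity there is $h>0$, depending only on $N$ and the given bound, such that

$$|hb_j|<\pi,\qquad |A_jx(w)-A_jx(\bar w)|<\pi$$

for all words of length at most $N+1$ with letters in $[0,2Nh]$. Run the algorithm with this $h$ and without test words.

The numbers (6) are distinct, and the principal logarithm $\operatorname{Log}$ recovers each $b_j$ from its node. Moreover,

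$$A_jx(w)-A_jx(\bar w)=-i\operatorname{Log}\frac{\rho_j(w)}{\rho_j(\bar w)}. \tag{10}$$

In (8), this gives $f_j(u)-f_j(0)$. Any branch may be used for $f_j(0)$, since the choice changes only $v_j$, by a multiple of $2\pi$.

It remains to obtain the left side of (7). Within one stage, all recursive calls of Lemma 4.2 for a given layer $\ell\ge2$ concern words $w$ of the same length. Always process the letter $0$ first. Then the call with $w=\bar w$ finishes before any other call for that layer begins.

In that first call, let $u$ run through $I_{n_\ell+1}$ instead of $I_{n_\ell}$. By (10), the left side of (7) is known up to the additive constant $A_jx(\bar w0)$. Treat this constant as one more unknown, with node $1$. The enlarged Vandermonde system is nonsingular, and gives the constant as well as the other unknowns. Store $A_jx(\bar w0)$ and $\rho_j(\bar w0)$. In every later call for that layer, (10) gives the left side of (7) directly.

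The extra letter costs $P_{\ell-1}$ measurements, at most once per layer in each stage. The total extra cost is at most $d(P_1+\dots+P_{d-1})$. Together with (3) and (9), this gives the bound $14N3^{n/3}$. If $d=1$ and $N=n$, there is no extra cost, and the total is $2n+n(n+1)$. ∎

## 6 Limits of Closed-Form Procedures

### A Criterion

Let $\mathcal M$ be the fraction field of the complex-valued real-analytic functions on a ball in $\mathbb R^p$, with coordinates $t=(t_1,\dots,t_p)$. Call analytic functions $g_1,\dots,g_r$ *independent* if no nontrivial rational combination of them is constant.

Ax's theorem [3, Theorem 3] states that, for independent functions,

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge r+k,$$

where $k$ is the rank of their Jacobian matrix. There are $p-k$ linearly independent $\mathcal M$-combinations of the $\partial/\partial t_j$ that annihilate this field. Adjoining $t$ therefore raises the transcendence degree by at least $p-k$. Hence

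$$\operatorname{trdeg}_{\mathbb C}\mathbb C(t,g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge p+r. \tag{11}$$

In particular, suppose that the $g_j$ are independent and belong to $F=\mathbb C(t,e^{g_1},\dots,e^{g_r})$. Then the $p+r$ displayed generators of $F$ are algebraically independent. We call them the *variables* of $F$.

**Lemma 6.1** *Consider a family of initialized systems depending analytically on $t\in\mathbb R^p$, and a finite set $W$ of words. Let $g_1,\dots,g_r$ be independent analytic functions on $\mathbb R^p$ belonging to $F=\mathbb C(t,e^{g_1},\dots,e^{g_r})$. Let $K$ be a field with $\mathbb C\subseteq K\subseteq F$. Assume that*

1. *each $y(w)$, $w\in W$, is real, and is an analytic function in $K$ or the exponential of one;*
2. *for each integer combination $g$ of the $g_j$, the functions $g$ and $e^g$ are both algebraic or both transcendental over $K$;*
3. *some entry of $A$ lies in $F$ and is transcendental over $K$.*

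*Then every formula on $W$ finds $A$ only on a null set of parameters.*

*Proof.* Since the data are real, we can eliminate conjugation by computing every number together with its conjugate.

We first pass from numbers to functions. Outside a null set of parameters, every evaluation of the formula is a value of one of countably many analytic evaluations, each defined on a ball. This follows by induction on the instructions. For a quotient or logarithm, discard the analytic evaluation if the denominator or argument vanishes identically, and otherwise remove its zero set. For a root, remove the proper analytic subset where the number of distinct roots is not maximal. What remains is covered by countably many balls, on each of which there are countably many branches, all analytic.

Suppose that the formula finds $A$ on a set that is not null. Then one of these analytic functions agrees with the entry in condition 3 on a set that is not null, and hence on its whole ball. Work in the field $\mathcal M$ of that ball.

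Let $K_0$ be the algebraic closure of $K$ in $\mathcal M$. Following the instructions gives a finite tower $K_0\subset K_1\subset\cdots$ whose last field contains that entry. Here $K_s$ is the algebraic closure in $\mathcal M$ of $K_{s-1}(\varphi_s,e^{\varphi_s})$, where $\varphi_s$ is analytic and one of $\varphi_s,e^{\varphi_s}$ lies in $K_{s-1}$. Omit the steps that do not enlarge the field. Then $\operatorname{trdeg}(K_s/K)=s$.

We prove two statements by induction on $s$:

- (I) $g_1,\dots,g_r,\varphi_1,\dots,\varphi_s$ are independent.
- (II) Every element of $F\cap K_s$ is algebraic over $K$.

Both hold for $s=0$. Statement (I) implies (II). Indeed, (11) gives $\operatorname{trdeg}(FK_s/F)\ge s$. An element $\psi\in F\cap K_s$ transcendental over $K$ would give

$$\operatorname{trdeg}(FK_s/F)\le\operatorname{trdeg}(K_s/K(\psi))=s-1.$$

Now assume both statements for $s$, and suppose that (I) fails for $s+1$. Then

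$$q\varphi_{s+1}=g+q_1\varphi_1+\dots+q_s\varphi_s+\text{constant},$$

with integer coefficients, $q\ne0$, and $g$ an integer combination of the $g_j$. One of $g,e^g$ therefore lies in $K_s$. Both lie in $F$, so by (II) and condition 2 both are algebraic over $K$. It follows that $\varphi_{s+1}$ and $e^{\varphi_{s+1}}$ both lie in $K_s$, a contradiction.

Thus (II) holds for the last field of the tower, contradicting condition 3. ∎

To verify conditions 2 and 3 we use derivations of $F$ over $\mathbb C$. Their values on the variables can be prescribed freely, and they need not respect exponentiation. If a derivation annihilates $K$ but not $\psi$, then $\psi$ is transcendental over $K$.

### A Family With Prescribed Widths

We prove Theorem 2(a). Split the neurons into sets $L_1,\dots,L_d$ of the given sizes. Fix real numbers $a_1,\dots,a_n$ linearly independent over $\mathbb Q$. For $t=(\beta,\theta,x_0)\in\mathbb R^{3n}$, define the *signals*

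$$\zeta_\ell(w)=\sum_{k\in L_{\ell+1}}x_k(w)\quad(0\le\ell<d),\qquad \zeta_d(w)=\sum_{k=1}^n\theta_kx_k(w),$$

and the system

$$x_j(wu)=E_j(w)e^{\beta_ju},\qquad E_j(w)=e^{a_j\zeta_\ell(w)}\quad(j\in L_\ell),\qquad y=\zeta_0.$$

This is an exp-system with $B=-i\beta$, real outputs, and layers $L_1,\dots,L_d$. It is admissible for almost every $\beta$. For $j\in L_d$ we have $A_{jk}=-ia_j\theta_k$.

Fix $W$ with $|W|<nP_d$. A procedure has only countably many formulas, so it suffices to verify the hypotheses of Lemma 6.1 for $W$. Let $\mathcal W$ consist of $\varepsilon$ and all prefixes of words in $W$, including the words themselves. Let $\Omega$ be a $\mathbb Z$-basis of the additive group generated by their letters.

*Step 1: the variables.* Take as $g_1,\dots,g_r$ the functions

$$\beta_k\omega\quad(1\le k\le n,\ \omega\in\Omega),\qquad a_j\zeta_\ell(w)\quad(1\le\ell\le d,\ j\in L_\ell,\ w\in\mathcal W). \tag{12}$$

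They belong to the field $F$ generated by $t$, the $e^{\beta_k\omega}$ and the $E_j(w)$. We show by induction on $s$ that the list (12), restricted to $|w|<s$, is independent. This is clear for $s=0$.

If it holds for $s$, then (11) shows that $t$, the $e^{\beta_k\omega}$, and the $E_j(w)$ with $|w|<s$ are algebraically independent. The $x_k(w)$ with $|w|\le s$ are distinct Laurent monomials in these variables. Each of the functions $1$, $\beta_k$, and $\zeta_\ell(w)$ with $|w|\le s$ is thus a nonempty sum of monomials, and no two share a monomial. These functions are therefore linearly independent over $\mathbb C$. The rational independence of $\Omega$, and that of the $a_j$, complete the induction.

*Step 2: a determinant.* We claim:

$(*)$ If $\alpha^1,\dots,\alpha^s\in\mathbb C^{\mathcal W}$ are linearly independent and $s\le n$, then every $s\times s$ minor of the matrix with rows $\sum_w\alpha^j_wx(w)$, $j=1,\dots,s$, is nonzero.

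The entries of column $k$ are linearly independent Laurent polynomials in $x_{0,k}$, the $e^{\beta_k\omega}$ and the $E_k(w)$. These variables occur in no other column. Expand a minor along one of its columns, say column $k$. The cofactors are nonzero by induction on $s$, and do not involve these variables. The expansion is therefore nonzero.

*Step 3: the field $K$.* Form a forest whose vertices are the pairs $(\ell,w)$, with $0\le\ell\le d$ and $w\in\mathcal W$. We call $\ell$ the *level*. For $\ell\ge1$, the children of $(\ell,w)$ are the vertices $(\ell-1,wu)$. The roots are the vertices of level $d$ and the vertices $(\ell,\varepsilon)$.

Working upward from level $0$, *mark*

- each $(0,w)$ with $w\in W$;
- each $(\ell,\varepsilon)$ with $\ell<d$;
- each vertex of level $\ell\ge1$ having at least $n_\ell$ marked children.

Call a vertex *known* if it is marked or has a marked ancestor.

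No vertex of the second kind is a child. A marked vertex of level $d$ therefore has at least $P_d$ descendants of the first kind. Since $|W|<nP_d$, **fewer than $n$ vertices of level $d$ are known**.

A known child of an unknown vertex must itself be marked. So an unknown vertex of level $\ell\ge1$ has fewer than $n_\ell$ known children. Also, every unknown vertex below level $d$ has a parent, and that parent is unknown.

Let $K$ be generated over $\mathbb C$ by $\beta$, $x_0$, the $e^{\beta_k\omega}$, the signals $\zeta_\ell(w)$ of the known vertices, and the $E_j(w)$, $j\in L_\ell$, for the known vertices $(\ell,w)$ with $\ell\ge1$. Condition 1 holds.

*Step 4: derivations.* Let $(\ell,w)$ be unknown, with $\ell\ge1$. Given $\kappa\in F^{L_\ell}$ and $\lambda\in F^n$, define $D$ by

$$DE_k(w)=\kappa_kE_k(w)\quad(k\in L_\ell),\qquad D\theta_k=\lambda_k\quad(1\le k\le n),$$

and let $D$ vanish on the other variables. If $\kappa=0$, no vertex needs to be chosen.

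Below level $d$, the only signals that $D$ can move belong to the children of $(\ell,w)$:

$$D\zeta_{\ell-1}(wu)=\sum_{k\in L_\ell}\kappa_kx_k(wu). \tag{13}$$

At level $d$,

$$D\zeta_d(w')=\sum_k\lambda_kx_k(w')+\sum_k\theta_kDx_k(w'). \tag{14}$$

The last sum does not depend on $\lambda$. By $(*)$, for any $\kappa$ we can choose $\lambda$ to make (14) vanish at all known vertices of level $d$. If (13) vanishes at the known children as well, then $D$ annihilates $K$.

For $\kappa=0$, this imposes fewer than $n$ homogeneous equations on $\lambda$. They have a nonzero solution, so some $\theta_k$ is transcendental over $K$. This is condition 3.

*Step 5: condition 2.* Write an integer combination of (12) as

$$g=g_0+\sum_{(\ell,w)\text{ unknown},\ \ell\ge1}\alpha_{\ell,w}\,\zeta_\ell(w),\qquad \alpha_{\ell,w}=\sum_{j\in L_\ell}q_{j,w}\,a_j,$$

where $g_0,e^{g_0}\in K$ and the $q_{j,w}$ are integers. If they all vanish, there is nothing to prove. Otherwise some $\alpha_{\ell,w}\ne0$, and we show that both $g$ and $e^g$ are transcendental over $K$.

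Suppose first that some $\alpha_{d,w}\ne0$, and take $\kappa=0$. Apply $(*)$ to the vector $(\alpha_{d,w})_w$ and the unit vectors of the known vertices of level $d$. These are at most $n$ linearly independent vectors. We can therefore choose $\lambda$ so that $D$ annihilates $K$ and $Dg=1$.

Suppose next that all $\alpha_{d,w}=0$. Let $(\ell,w)$ be the parent of a vertex with nonzero coefficient. Apply $(*)$, in the columns $L_\ell$, to the vector of coefficients of its unknown children and the unit vectors of its known children. These are at most $n_\ell$ linearly independent vectors. By (13), we can choose $\kappa$, and then $\lambda$, so that $D$ annihilates $K$ and $Dg=1$. Thus $g$ is transcendental over $K$ in both cases.

For $e^g$, choose an unknown vertex $(\ell,w)$ with $q=(q_{k,w})_{k\in L_\ell}\ne0$. Let its known children have the words $wu_1,\dots,wu_s$, where $s<n_\ell$. Choose a set $J\subseteq L_\ell$ of size $s+1$ on which $q$ does not vanish identically. The determinant with rows $q,x(wu_1),\dots,x(wu_s)$ and columns $J$ equals

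$$\sum_{k\in J}\pm\, q_{k,w}\,\Delta_k\prod_{j\in J\setminus\{k\}}E_j(w).$$

Each $\Delta_k$ involves only the variables $e^{\beta_j\omega}$, and is nonzero by $(*)$. The products are distinct monomials, so the determinant is nonzero.

We can therefore make (13) vanish at the known children while $\sum_kq_{k,w}\kappa_k=1$. For a suitable $\lambda$, the derivation $D$ then annihilates $K$, and $De^g=e^g\ne0$. This proves condition 2, and with it Theorem 2(a). ∎

### Repeated and Zero Input Weights

We prove Theorem 2(b). Given a finite set $W$, let $U$ consist of its letters and $0$. Let $\Omega$ be a $\mathbb Z$-basis of the group generated by $U$. Put

$$G_u=\exp(\theta e^{\beta u}),\qquad H_u=\exp(\sqrt2\,\theta e^{\beta u})\qquad(u\in U).$$

Below, $x^+$ denotes the next state, and partial derivatives refer to the variables of $F$.

**Example 6.2** For $(\beta,\theta)\in\mathbb R^2$ and $x_0=0$, let

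$$x_1^+=e^{\theta x_3+u},\qquad x_2^+=e^{\sqrt2\,\theta x_3+u},\qquad x_3^+=e^{\beta u},\qquad y=x_1+x_2.$$

Here $B=-i(1,1,\beta)^{\mathsf T}$. The outputs on words of length at most one are constants, and $y(wuu')=e^{u'}(G_u+H_u)$.

Apply Lemma 6.1 to the independent functions $\beta\omega$, $\theta e^{\beta u}$ and $\sqrt2\,\theta e^{\beta u}$. Let $K$ be generated by $\beta$, the $e^{\beta\omega}$, and the $G_u+H_u$. The derivations $\partial/\partial\theta$ and $\partial/\partial G_u-\partial/\partial H_u$ annihilate $K$. The first shows that the entry $A_{13}=-i\theta$ is transcendental over $K$.

If an integer combination $g$ involves only the $\beta\omega$, then $g,e^g\in K$. Otherwise $\partial/\partial\theta$ moves $g$, and some $\partial/\partial G_u-\partial/\partial H_u$ moves the monomial $e^g$. The lemma applies.

**Example 6.3** For $(\beta,\gamma,\theta)\in\mathbb R^3$, let

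$$x_1^+=e^{x_2+u},\qquad x_2^+=e^{\theta x_3},\qquad x_3^+=e^{\beta u},\qquad y=e^\gamma x_1.$$

Here $B=-i(1,0,\beta)^{\mathsf T}$. Start at $x_0=(\exp(e^\theta),e^\theta,1)$, which is fixed by the input $0$. Then $y(w)=y(000w)$, so every output has the form $\exp(u'+\gamma+G_u)$, with $u,u'\in U$.

Use the independent functions $\beta\omega$ and $\theta e^{\beta u}$. Let $K$ be generated by $\beta$, the $e^{\beta\omega}$, and the $\gamma+G_u$. The derivations

$$\frac{\partial}{\partial\theta},\qquad \frac{\partial}{\partial\gamma}-\sum_{u\in U}\frac{\partial}{\partial G_u}$$

annihilate $K$, and the first moves $A_{23}=-i\theta$. Suppose that $g$ has integer coefficients $q_u$, not all zero, on the functions $\theta e^{\beta u}$. The first derivation moves $g$. The second multiplies $e^g$ by $-\sum_uq_u/G_u\ne0$. Again the lemma applies.

For $\theta\ne0$ and $\beta\notin\{0,1\}$, both systems are visible, reduced, and responsive from time $2$. Theorem 3, whose proof does not use this section, shows that their behavior determines them. ∎

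## 7 Proof of Uniqueness Theorem

Regard $x_j(t)$ as an entire function of the first $t$ inputs. Identities that hold for real inputs extend to complex ones. For $t\ge1$ these functions have no zeros.

We use Borel's theorem [4]: *in a vanishing linear combination of zero-free entire functions, the terms in each proportionality class sum to zero.* The version for several variables follows by restricting to a generic line. Results of this type were applied to identities between iterated exponentials in [8].

### Separating the Neurons

For a partition $\Pi$, let $\Psi(\Pi)$ be the partition in which $j$ and $k$ share a block exactly when (4) holds for the blocks $J$ of $\Pi$. The map $\Psi$ preserves refinement. Its iterates on the one-block partition become finer, and reach a fixed point within $n-1$ steps. That fixed point is equitable. Since $\Sigma$ is reduced, we obtain:

$(**)$ If $\Pi_{s+1}$ refines $\Psi(\Pi_s)$ at each step, then the sequence reaches the partition into singletons within $n-1$ steps, and stays there.

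Suppose that $t\ge\tau+1$ and that $x_j(t),x_k(t)$ are proportional. Their exponents differ by a constant, so $b_j=b_k$ and $(A_j-A_k)x(t-1)$ is constant. No coordinate of $x(t-1)$ is constant. By Borel's theorem the constant is zero, and so $x_j(t)=x_k(t)$.

Let $\Pi_t$ group the equal coordinates of $x(t)$. For $t\ge\tau+1$ its blocks are the proportionality classes, and Borel's theorem shows that $\Pi_{t+1}$ refines $\Psi(\Pi_t)$. Put $t_0=\tau+n$. By $(**)$, for $t\ge t_0$ the functions $1,x_1(t),\dots,x_n(t)$ are pairwise nonproportional, and hence linearly independent.

### Matching Two Systems

Let $(A',B',C')$, with states $x'(t)$, have dimension at most $n$ and the same outputs through time $T$. Call $j$ *matched* at time $t\ge t_0$ if $x_j(t)$ is proportional to some $x'_l(t)$.

Borel's theorem, applied to $Cx(t)-C'x'(t)=0$, shows that the neurons of $L_1$ are matched for $t_0\le t\le T$. If $x_j(t+1)$ is proportional to $x'_l(t+1)$, then

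$$b_j=b'_l,\qquad A_jx(t)-A'_lx'(t)=\text{constant}. \tag{15}$$

So every $k$ with $A_{jk}\ne0$ is matched at time $t$, provided $t\ge t_0$. There are at most $n$ layers, and $T-n+1=t_0+n+1$. Hence all neurons are matched for $t_0\le t\le t_0+n+1$.

The second system therefore has dimension $n$, the matchings are bijections, and its coordinates are nonconstant at these times. By Borel's theorem the constants in (15) vanish. For $t_0+1\le t\le t_0+n+1$ we thus have $x'(t)=R_tx(t)$, with $R_t$ a permutation matrix. Linear independence gives

$$B'=R_tB,\qquad C'R_t=C,\qquad A'R_t=R_{t+1}A,$$

the last equation holding for $t\le t_0+n$.

Put $Q_t=R_{t+1}^{-1}R_t$ for $t_0+1\le t\le t_0+n$. Then $Q_tB=B$, and consecutive matrices satisfy $Q_{t+1}A=AQ_t$. If $J$ is a cycle of $Q_t$, with indicator vector $\mathbf 1_J$, it follows that $Q_{t+1}$ fixes $A\mathbf 1_J$. The partitions into cycles therefore satisfy the hypothesis of $(**)$, and $Q_{t_0+n}$ is the identity.

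With $R=R_{t_0+n}$, we conclude that $(A',B',C')=(RAR^{-1},RB,CR^{-1})$.

### Using a Single Word

We adapt the dimension argument of [12]. Pad smaller systems with invisible neurons. The initialized systems of dimension $n$ that are not relabelings of $\Sigma$ form an open set $Z_0\subset\mathbb C^r$, where $r=n^2+3n$.

Apply the input in blocks of length $T$. For $k\ge1$, let $Z_k$ be the analytic subset of $Z_0$ that reproduces all outputs through the first $k$ blocks. Choose one point in each of the countably many irreducible components of $Z_k$.

The uniqueness just proved holds from every pair of states. Almost every next block therefore separates all the chosen systems from $\Sigma$. For such a block, $Z_{k+1}$ meets each component of $Z_k$ in a proper analytic subset, so the dimension drops. After $r+1$ blocks the set is empty. The words with $Z_{r+1}\neq\emptyset$ form a countable union of compact sets, which is null by Fubini's theorem. This proves part (a).

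For part (b), the input weight of an invisible neuron can be changed freely. If instead $j\ne k$ share a block of an equitable partition, then induction from $x_0=0$ shows that $x(w)$ is constant on each block. We may then replace $(c_j,c_k)$ by $(c_j+s,c_k-s)$ for any $s\in\mathbb C$. ∎

## 8 Topics for Further Study

The lower bounds do not cover procedures that compute new inputs as continuous functions of exact earlier outputs. We do not know whether that freedom reduces the count to a polynomial. Nor do they cover iterative methods, for which Theorem 3 shows that polynomially many outputs carry enough information when the input weights are nonzero.

Two other questions remain open here. The small step in Section 5 makes the Vandermonde systems poorly conditioned, so noisy data need a separate analysis. Finally, Theorem 3 does not classify systems that fail to be responsive, such as those with an autonomous subnetwork.
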